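# EFFICIENT ADAPTIVE REGRESSION UNDER RIGHT CENSORING: A SHARP ORACLE INEQUALITY AND THE EXACT MINIMAX CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when the response is subject to independent right censoring. Brunel and Comte bounded the risk of a penalized mean-square estimator up to an unspecified factor. We prove an oracle inequality with leading constant $1+\varepsilon$, whose variance term is the efficient one and cannot be reduced. We then find the exact asymptotic minimax risk, local and global, on anisotropic Sobolev balls of every positive smoothness, and we attain it with a single estimator. No regularity is required of the design density, the censoring distribution or the conditional survival function. As a consequence, censoring leaves the global minimax constant unchanged if and only if the censoring time is stochastically at least as large as a uniform variable on the study period.

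*AMS Classification:* 62G08; 62N01; 62C20.

*Keywords and phrases.* Adaptive estimation. Model selection. Pinsker constant. Right censoring. Efficiency.

## 1. Introduction

A common way to regress a censored lifetime on covariates is to build a synthetic response with the same conditional mean, and then to smooth it. Many synthetic responses give the right rate of convergence, although their variances can be very different. We ask for the smallest achievable risk, constant included, and for a data-driven estimator that reaches it.

Brunel and Comte [4] applied penalized least squares to the response $\delta Z/\bar G(Z)$ of Koul *et al.* [12]. For models $S_m$ of dimension $D_m$, their Theorem 5.1 gives
$$\mathbb E\|\hat r-r\|_n^2\le K\inf_m\Big\{\|r-r_m\|^2+\mathbb E\Big[\Big(\frac{\delta Z}{\bar G(Z)}\Big)^2\Big]\frac{D_m}{n}\Big\}+K'\frac{\sqrt{\ln n}}{n},\tag{1.1}$$
where $r_m$ is the projection of the regression function $r$ on $S_m$.

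Less variable responses were considered by Fan and Gijbels [8] and Suzukawa [22]. Rubin and van der Laan [20] brought the augmented response of Robins and Rotnitzky [19] into nonparametric regression. Overgaard [17] compares the variances of several weighting schemes in parametric regression. For censoring that depends on the covariates, Ausset *et al.* [1] bound the excess risk of weighted least squares. In that setting, Sandqvist [21] shows that linear smoothers of estimated augmented responses behave pointwise as if the transformation were known. He leaves open how far the resulting constant is from the optimal one.

Exact constants go back to Pinsker [18]. Efromovich and Pinsker [7] and Galtchouk and Pergamenshchikov [9] treat uncensored heteroscedastic regression. With censoring, Belitser [2] treats density estimation, and Efromovich [6] treats regression with current status data. Efromovich [5] allows censored responses, but their conditional law is specified up to the value of the regression function. We know of no exact constant for a right-censored response whose conditional law is unknown.

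We work in the model of [4] and obtain three results.

- Theorem 4.1 replaces the factor $K$ in (1.1) by $1+\varepsilon$, and the second moment by the efficient conditional variance. Under the assumptions of [4], the remainder is $O(1/n)$ for fixed $\varepsilon$. The models need not be nested.
- Theorem 5.1 gives the exact minimax constant for the integrated risk and shows that one estimator attains it adaptively.
- Corollary 5.1 identifies the censoring laws that cost nothing in the global minimax sense.

Censoring that depends on the covariates is not treated here.

Several ingredients are borrowed. The transformation is that of [19, 20]. The criterion is a heteroscedastic form of Mallows' $C_p$ [16], as in Liu and Okui [13], and selection among Pinsker filters appears in [9]. Each observation uses a nuisance estimate built from its predecessors, as in Luedtke and van der Laan [15]. Here this device makes the errors martingale differences, so no data are set aside and no rate is needed for the conditional survival function. The lower bounds use the van Trees method [3, 11].

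Section 2 fixes the setting and Section 3 defines two estimators. They are studied in Sections 4 and 5. Section 6 contains the proofs.

## 2. Preliminaries on the model and on the function spaces

### 2.1. The censored regression model

We take the length of the study period as the unit of time, so the restricted lifetime $Y$ lies in $[0,1]$. The pair $(X,Y)$ has law $P$, and $X$ has a density $f\ge f_0>0$ on $[0,1]^d$. The censoring time $C\ge0$ is independent of $(X,Y)$. Its law $G$ may have atoms, and we assume only that
$$c_G=\mathbb P(C\ge1)>0.$$
We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=\mathbf 1_{\{Y\le C\}}$. The target is $r(x)=r_P(x)=\mathbb E(Y\mid X=x)$.

Let $F_x$ be the law of $Y$ given $X=x$. We write $\|\cdot\|$ and $\|\cdot\|_f$ for the norms of $\mathbb L^2(dx)$ and $\mathbb L^2(f\,dx)$, and $\|u\|_n^2=n^{-1}\sum_iu_i^2$ for $u\in\mathbb R^n$. When needed, a function is identified with the vector of its values at the $X_i$. The letter $K$ denotes constants that may change from line to line.

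### 2.2. The efficient variance

Put $w(t)=1/\mathbb P(C>t)$ for $0\le t<1$, and $w(0-)=1$. Let $\pi$ be the measure on $\mathbb T=\{-1\}\cup[0,1)$ that has a unit mass at $-1$ and equals $dw$ on $[0,1)$. Its total mass is $1/c_G$.

For a law $F$ on $[0,1]$, let $\bar F(t)=\mathbb P_F(Y>t)$ and $q_F(t)=\mathbb E_F(Y\mid Y>t)$, with $q_F(t)=1$ if $\bar F(t)=0$. In particular $q_F(-1)$ is the mean of $F$. For a Borel function $q:\mathbb T\to[0,1]$, set
$$\mathcal V(F,q)=\int\mathbb E_F\big[(Y-q(t))^2\mathbf 1_{\{Y>t\}}\big]\,\pi(dt).$$
This is linear in $F$, and
$$\mathcal V(F,q)=\sigma^2(F)+\int\bar F\,(q-q_F)^2\,d\pi,\tag{2.1}$$
where
$$\sigma^2(F)=\operatorname{Var}_F(Y)+\int_{[0,1)}\bar F(t)\operatorname{Var}_F(Y\mid Y>t)\,dw(t).\tag{2.2}$$
Thus $\sigma^2(F)=\min_q\mathcal V(F,q)$ is concave in $F$. We write $\sigma^2(x)=\sigma^2(F_x)$ and
$$V(P)=\int_{[0,1]^d}\frac{\sigma^2(x)}{f(x)}\,dx,\qquad \sigma_G^2=\sup_F\sigma^2(F).$$

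### 2.3. The approximation spaces

We consider finite collections $(S_m)_{m\in\mathcal M_n}$ of linear spaces, of dimensions $1\le D_m\le n$, with the following properties.

$(\mathcal H_1)$ $\|t\|_\infty\le\Phi_0\sqrt{D_m}\,\|t\|$ for all $m$ and all $t\in S_m$.

$(\mathcal H_2)$ $\sum_mD_m^{-c}\le\Sigma_0$ for some constants $c\ge1$ and $\Sigma_0$.

The trigonometric, piecewise polynomial and wavelet collections of [4], and their tensor products, satisfy these conditions with $c=2$. The additive collections satisfy them with $c=d+1$.

Let $(\psi_j)$ be an orthonormal basis of $(S_m,\|\cdot\|_f)$, and define
$$k_m=\sum_j\psi_j^2,\qquad v_m=\mathbb E[\sigma^2(X)k_m(X)].$$
We have $\mathbb Ek_m(X)=D_m$. Since $k_m(x)=\sup\{t(x)^2:t\in S_m,\ \|t\|_f=1\}$, we also have $k_m\le\Phi_0^2D_m/f_0$.

### 2.4. Sobolev balls and Pinsker's constant

Let $(\varphi_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis. That is, $\varphi_0=1$, and each pair $\{j,-j\}$ indexes the functions $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$. Hence $\varphi_j^2+\varphi_{-j}^2=2$. For $\alpha\in(0,\infty)^d$, put
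$$a(u)=\Big(\sum_{k=1}^d|u_k|^{2\alpha_k}\Big)^{1/2},\qquad a_j=a(j),\qquad |r|_\alpha^2=\sum_ja_j^2\langle r,\varphi_j\rangle^2,$$
$$s=\Big(\sum_k\frac1{\alpha_k}\Big)^{-1},\qquad\gamma=\frac{2s}{2s+1},\qquad\kappa=\int_{\mathbb R^d}(1-a(u))_+\,du .$$
For a given $f$, let $\mathcal P(\alpha,Q)$ be the set of all laws $P$ with design density $f$ and $|r_P|_\alpha^2\le Q$.

The volume of $\{a\le t\}$ is proportional to $t^{1/s}$. Therefore $\int(1-a)_+^2=\gamma\kappa$ and $\int a(1-a)_+=(1-\gamma)\kappa$. For $Q,V\ge0$, elementary calculus gives
$$\Gamma(Q,V):=\big((2s+1)Q\big)^{1-\gamma}(\kappa V)^\gamma=\inf_{\nu>0}\big\{\nu^2Q+\gamma\kappa V\nu^{-1/s}\big\}.\tag{2.3}$$

## 3. Two estimators based on one criterion

### 3.1. The synthetic responses

For $q:\mathbb T\to[0,1]$, put $Y^q=\delta Z+(1-\delta)q(Z)$ and
$$U(q,w)=Y^q+\int_{[0,Z)}\big(Y^q-q(t)\big)\,dw(t).$$
The choice $q=0$ gives $\delta Zw(Z-)$, the response used in [4].

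**Lemma 3.1.** *If $Y$ has law $F$, then $|U(q,w)|\le1/c_G$, $\mathbb E[U(q,w)\mid Y]=Y$, and $\mathbb E\big(U(q,w)-q(-1)\big)^2=\mathcal V(F,q)$.*

As in [4], we estimate $w$ by means of the modified Kaplan–Meier estimator of Lo *et al.* [14]:
$$\hat w_n(t)=\prod_{Z_{(i)}\le t}\Big(\frac{n-i+2}{n-i+1}\Big)^{1-\delta_{(i)}}.$$
Among tied observations, the uncensored ones are ranked first. Put
$$\ell_n=\min\{1+\ln n,\ 1/\mathbb P(Y=1)\}.$$

**Lemma 3.2.** *Let $\Delta_i=\sup_{0\le t<Y_i}|\hat w_n(t)-w(t)|$, with $\Delta_i=0$ if $Y_i=0$. Then $\sum_i\mathbb E\Delta_i^2\le K\ell_n$ and $\sum_i\mathbb E\Delta_i\le K\sqrt n$, where $K$ depends only on $c_G$.*

Next, cut $[0,1]^d$ into $\lceil n^{1/(2d)}\rceil^d$ equal cubes. Let $I(x)$ be the cube containing $x$, and let $F_I$ be the law of $Y$ given $X\in I$. With $\hat w_{i-1}$ computed from the first $i-1$ observations, and with the convention $0/0=1$, define
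$$\hat q_i(t)=\frac{\sum_{j<i}\delta_j\hat w_{i-1}(Z_j-)\,Z_j\,\mathbf 1_{\{X_j\in I(X_i),\,Z_j>t\}}}{\sum_{j<i}\delta_j\hat w_{i-1}(Z_j-)\,\mathbf 1_{\{X_j\in I(X_i),\,Z_j>t\}}},\qquad t\in\mathbb T.$$
This function is nondecreasing and takes values in $[0,1]$. The cost of pooling within cubes is
$$\omega_n=\mathbb E\sigma^2(F_{I(X)})-\mathbb E\sigma^2(X)\ge0 .$$

**Lemma 3.3.** *For every $P$, $\omega_n\to0$. Moreover, with $K$ depending only on $d$ and $c_G$,*
$$\frac1n\sum_{i=1}^n\mathbb E\int\bar F_{X_i}\,\big|\hat q_i-q_{F_{I(X_i)}}\big|\,d\pi\le Kn^{-1/4}.\tag{3.1}$$

Our responses are $\hat U_i=U_i(\hat q_i,\hat w_n)$, where $U_i(\cdot,\cdot)$ is the transformation applied to the $i$th observation.

### 3.2. The criterion

Let $\mathbb H$ be a Euclidean space and let $L:\mathbb R^n\to\mathbb H$ be linear. Let $(A_m)$ be a finite family of self-adjoint operators on $\mathbb H$, with $0\le A_m\le\mathrm{Id}$ and $\operatorname{rank}A_m\le D_m$, where $D_m\ge1$. These objects may depend on the design. Write $(e_i)$ for the canonical basis of $\mathbb R^n$. Given $\varepsilon\in(0,1]$, let $\hat m$ minimize
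$$\operatorname{crit}(m)=\|L\hat U-A_mL\hat U\|_{\mathbb H}^2+2\sum_{i=1}^n\langle Le_i,A_mLe_i\rangle_{\mathbb H}\big(\hat U_i-\hat q_i(-1)\big)^2+\varepsilon\frac{D_m}n.\tag{3.2}$$
No unknown constant appears in this criterion.

**a) The mean-square estimator.** Take $\mathbb H=(\mathbb R^n,\|\cdot\|_n)$ and $L=\mathrm{Id}$. Let $A_m=\Pi_m$ be the orthogonal projection on $\{(t(X_i))_i:t\in S_m\}$. We set $\hat r=\Pi_{\hat m}\hat U$.

**b) The filtered estimator.** Let
$$\Lambda_n=\Big\{j\in\mathbb Z^d:\ \prod_k(1+|j_k|)\le n/(\ln n)^{d+1}\Big\},$$
and let $\mathbb H$ be the span of $(\varphi_j)_{j\in\Lambda_n}$, with the norm $\|\cdot\|$. Let $Lu$ be the minimizer of $\|u-t\|_n$ over $t\in\mathbb H$ that has the smallest norm.

Put $J=\lceil\ln n\rceil$ and $\varepsilon=1/J$. The index $m=(\alpha',T)$ ranges over $\{1/J,2/J,\dots,J\}^d\times\{1,\dots,n\}^d$. We set $A_m\varphi_j=\lambda_j\varphi_j$, where
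$$\lambda_j=1\ \text{ if }|j|_\infty\le J,\qquad\lambda_j=\Big(1-\Big(\sum_k|j_k/T_k|^{2\alpha_k'}\Big)^{1/2}\Big)_+\ \text{ otherwise},$$
and $D_m=(2J+1)^d+\prod_k(2T_k+1)$. The estimator $\tilde r$ is $A_{\hat m}L\hat U$, truncated to $[0,1]$. It is a function of the data alone.

## 4. Study of the mean-square estimator

**Theorem 4.1.** *Consider the model of Section 2.1 and a collection satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$. For all $n$ and all $\varepsilon\in(0,1]$,*
$$\mathbb E\|\hat r-r\|_n^2\le(1+\varepsilon)\min_{m\in\mathcal M_n}\Big\{\inf_{t\in S_m}\|r-t\|_f^2+\frac{v_m+K\epsilon_{n,m}D_m}{n}\Big\}+\frac Kn\Big(\frac1{\varepsilon^{4c+3}}+\frac{\ell_n}\varepsilon\Big),\tag{4.1}$$
*where $\epsilon_{n,m}=\varepsilon+\omega_n+n^{-1/4}+\sqrt{D_m/n}$, and $K$ depends only on $d,c_G,f_0,\Phi_0,c,\Sigma_0$.*

In [4] it is also assumed that $f$ is bounded above and that $\mathbb P(Y=1)>0$. In that case $\ell_n$ is bounded. For fixed $\varepsilon$, (4.1) then gives a bound of the form (1.1) with remainder $O(1/n)$.

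Now take $\varepsilon=1/\ln\ln n$ under the same assumptions. The remainder is still $o(\sqrt{\ln n}/n)$, the leading constant tends to one, and $\epsilon_{n,m}\to0$ whenever $D_m=o(n)$. This requires no smoothness of $x\mapsto F_x$.

The variance itself is also smaller. By Lemma 3.1 and (2.1), the conditional variance of the response used in [4] exceeds $\sigma^2(x)$ by $\int_{[0,1)}\bar F_x\,q_{F_x}^2\,dw$. This is positive whenever censoring can occur at $x$. For example, let $F_\circ$ be the uniform law on $\{0,1\}$. For $F_\circ$ the two variances are $1/(2c_G)-1/4$ and $1/4$, and their ratio is unbounded as $c_G\to0$.

The next result shows that no estimator can lower the coefficient of $v_m/n$.

**Proposition 4.1.** *Fix $f$, $G$, a law $F$ with $\sigma^2(F)>0$, and $\eta\in(0,1)$. Let $S_m$ be the space of histograms on $D_m=o(n)$ equal cubes. For $n$ large and for every estimator $\check r$, there is a law $P$ with $r_P\in S_m$ and $|dF_x/dF-1|\le\eta$ such that*
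$$\mathbb E\|\check r-r_P\|_n^2\ge(1-\eta)\,v_m/n.$$

## 5. Study of the filtered estimator

In this section $G$ and $f$ are fixed, and $f_0\le f\le f_1<\infty$. We use the Kolmogorov-type distance
$$\operatorname{dist}(P,P')=\sup_{B,t}|P(X\in B,Y>t)-P'(X\in B,Y>t)|,$$
where $B$ ranges over rectangles. Let $\mathcal P_\rho(P)$ be the set of $P'\in\mathcal P(\alpha,Q)$ with $\operatorname{dist}(P,P')\le\rho$. Laws in this set may have conditional survival functions that oscillate arbitrarily fast in $x$. Write
$$\mathcal R_n(\check r,\mathcal P)=\sup_{P'\in\mathcal P}\mathbb E_{P'}\|\check r-r_{P'}\|^2 .$$
The infima below are over all estimators, including those that know $f$, $G$, $\alpha$ and $Q$.

**Theorem 5.1.** *Let $\alpha\in(0,\infty)^d$ and $Q>0$.*

*(i) For every $P\in\mathcal P(\alpha,Q)$,*
$$\lim_{\rho\downarrow0}\liminf_{n\to\infty}n^\gamma\inf_{\check r}\mathcal R_n(\check r,\mathcal P_\rho(P))=\lim_{\rho\downarrow0}\limsup_{n\to\infty}n^\gamma\mathcal R_n(\tilde r,\mathcal P_\rho(P))=\Gamma\big(Q-|r_P|_\alpha^2,\ V(P)\big).$$

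*(ii) On the whole class,*
$$\lim_{n\to\infty}n^\gamma\inf_{\check r}\mathcal R_n(\check r,\mathcal P(\alpha,Q))=\lim_{n\to\infty}n^\gamma\mathcal R_n(\tilde r,\mathcal P(\alpha,Q))=\Gamma\Big(Q,\ \sigma_G^2\int\frac{dx}{f(x)}\Big).$$

Without censoring, $\sigma_G^2=1/4$. Substantial censoring can leave this value unchanged.

**Corollary 5.1.** *The constant in Theorem 5.1(ii) equals the constant for uncensored data if and only if $\mathbb P(C\ge y)\ge1-y$ for all $y\in[0,1]$.*

For instance, this holds when $C$ is exponential with mean at least the length of the study period. The statement concerns the worst case only. The local cost of censoring is given by (2.2).

## 6. Proofs

### 6.1. Proof of Lemma 3.1

The bound on $|U|$ holds because $dw$ has mass $1/c_G-1$. Let $N(t)=\mathbf 1_{\{C>t\}}w(t)$ and $N(0-)=1$. The measure $dN$ equals $dw$ before $C$, has mass $-w(C-)$ at $C$, and vanishes afterwards. Checking the cases $C\ge Y$ and $C<Y$ separately gives
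$$U(q,w)=Y+\int_{[0,Y)}(Y-q(t))\,dN(t).$$
We have $\mathbb EN(t)=1$ and $\operatorname{Cov}(N(t),N(t'))=w(t\wedge t')-1$. Hence $\int g\,dN$ has mean $0$ and variance $\int g^2dw$. This holds first for step functions $g$, and then for bounded Borel $g$ by a monotone class argument. Conditioning on $Y$ gives both identities. □

### 6.2. Proof of Lemma 3.2

We use the counting process method of Gill [10], conditionally on $Y_1,\dots,Y_n$. We may assume that $\{C_j\le t\}=\{E_j\le\ln w(t)\}$ for $t<1$, where the $E_j$ are independent standard exponential variables. Put $u_j=\ln w(Y_j-)$ and
$$R(u)=\#\{j:E_j\wedge u_j\ge u\},\qquad N(u)=\#\{j:E_j\le u\wedge u_j\}.$$
The process $N$ has intensity $R$. Almost surely, $\delta_j=0$ exactly when $E_j<u_j$.

Rank tied censored observations according to their $E_j$; this does not change $\hat w_n$. A censored observation $j$ of rank $i$ then satisfies $R(E_j)=n-i+1$. Thus $\hat w_n(t)=W(\ln w(t))$, where $W(u)\le n+1$ is the product of the factors $1+1/R(v)$ over the jump times $v\le u$ of $N$. Since $R\{(1+1/R)^4-1\}\le15$ for $R\ge1$, Gronwall's lemma gives $\mathbb EW(u)^4\le e^{15u}$.

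Let $\tau=\max_j(E_j\wedge u_j)$ and $M(u)=W(u)e^{-u\wedge\tau}$. Then
$$dM=M(u-)\mathbf 1_{\{R>0\}}(dN/R-du),$$
so $M$ is a martingale with predictable variation $\int M^2\mathbf 1_{\{R>0\}}R^{-1}du$.

Fix $y\in(0,1]$. Let $\bar u=\ln w(y-)\le\ln(1/c_G)$ and $n_y=\#\{j:Y_j\ge y\}$. On $[0,\bar u]$ we have
$$R\ge B:=\#\{j:Y_j\ge y,\ E_j\ge\bar u\}.$$
The variable $B$ is binomial, with $n_y$ trials and success probability at least $c_G$. Hence $\mathbb E(1+B)^{-2}\le2c_G^{-2}(1+n_y)^{-2}$. By the inequalities of Doob and Cauchy–Schwarz,
$$\mathbb E\sup_{u\le\bar u}(M(u)-1)^2\le8\bar u\,\mathbb E\frac{W(\bar u)^2}{1+B}\le\frac K{1+n_y}.$$
For $u\le\bar u$ we have $|W(u)-e^u|\le c_G^{-1}\big(|M(u)-1|+\mathbf 1_{\{B=0\}}\big)$, and $\mathbb P(B=0)\le\mathbb E(1+B)^{-2}$. Therefore
$$\mathbb E(\Delta_i^2\mid Y_1,\dots,Y_n)\le K/(1+n_{Y_i}).$$
If $Y_i$ is the $k$th largest lifetime, then $n_{Y_i}\ge k$. Summing over $i$ gives the bounds $K(1+\ln n)$ and $K\sqrt n$. Finally, $n_{Y_i}\ge n_1$ and $\mathbb E[n/(1+n_1)]\le1/\mathbb P(Y=1)$. □

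### 6.3. Proof of Lemma 3.3

We shall use the elementary bound
$$|\mathcal V(F,q)-\mathcal V(F,q')|\le2\int\bar F\,|q-q'|\,d\pi.\tag{6.1}$$
For a bounded function $g$, let $\bar g(x)=\mathbb E[g(X)\mid X\in I(x)]$. This operation is a contraction of $\mathbb L^1(f)$, and $\bar g\to g$ uniformly when $g$ is continuous. Hence $\bar g\to g$ in $\mathbb L^1(f)$ for every $g$, uniformly on relatively compact sets.

Let $\bar q_x(t)$ be the result of this operation on $x\mapsto q_{F_x}(t)$. It is constant on cubes. By the linearity of $\mathcal V$ in $F$ and by (6.1),
$$\omega_n\le\mathbb E\mathcal V(F_X,\bar q_X)-\mathbb E\sigma^2(X)\le2\int\mathbb E|\bar q_X-q_{F_X}|\,d\pi\longrightarrow0.\tag{6.2}$$

Now fix $t$ and $k=i-1\ge1$. For a cube $I$, let $p_I=\mathbb P(X\in I,Y>t)$ and $p_I'=\mathbb E[Y\mathbf 1_{\{X\in I,Y>t\}}]$. Let $k\hat p_I$ and $k\hat p_I'$ be the denominator and numerator of $\hat q_i(t)$ when $X_i\in I$. Since $0\le\hat q_i\le1$, on that event
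$$p_I\,|\hat q_i(t)-q_{F_I}(t)|\le|\hat p_I-p_I|+|\hat p_I'-p_I'|.$$
If $\hat w_k$ is replaced by $w$, both estimates become unbiased, with variance at most $\mathbb P(X\in I)/(kc_G)$. By Lemma 3.2, the expected cost of this replacement, summed over $I$, is at most $K/\sqrt k$.

There are at most $2^d\sqrt n$ cubes, and $X_i$ is independent of the first $k$ observations. So the $i$th term of (3.1) is at most $Kn^{1/4}/\sqrt k$. The first term is bounded. Averaging over $i$ proves (3.1). □

### 6.4. A key inequality

Write $U_i=U_i(\hat q_i,w)$ and
$$\xi_i=U_i-r(X_i),\qquad b_i=r(X_i)-\hat q_i(-1),\qquad u_i=\hat U_i-U_i.$$
Let $\mathcal F_i$ be generated by the whole design and by $(Y_j,C_j)_{j\le i}$. The $b_i$ are bounded and predictable. By Lemma 3.1, the $\xi_i$ are bounded martingale differences, and
$$\mathbb E(\xi_i^2\mid\mathcal F_{i-1})+b_i^2=\mathcal V(F_{X_i},\hat q_i).\tag{6.3}$$

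The signed measure $d(\hat w_n-w)$ gives each subinterval of $[0,Z_i)$ a mass of modulus at most $2\Delta_i$. The sets $\{t\in[0,Z_i):\hat q_i(t)>z\}$ are intervals, because $\hat q_i$ is monotone. Integrating over $z\in[0,1]$ gives $|u_i|\le4\Delta_i$. Hence
$$\mathbb E\|u\|_n^2\le K\ell_n/n.\tag{6.4}$$

Let $\mathbb E_X$ denote expectation given the design. In the next lemma and its proof, norms and inner products without a subscript are those of $\mathbb H$.

**Lemma 6.1.** *In the setting of Section 3.2, suppose that $\|Lx\|^2\le L_0\|x\|_n^2$ for all $x\in\mathbb R^n$. Put $\theta=Lr$ and $h^m_{ij}=\langle Le_i,A_mLe_j\rangle$. Then, for every $m$ and every $c\ge1$,*
$$\begin{aligned}\mathbb E_X\|A_{\hat m}L\hat U-\theta\|^2\le{}&(1+\varepsilon)\Big\{\|\theta-A_m\theta\|^2+\sum_i\|A_mLe_i\|^2\,\mathbb E_X\xi_i^2\Big\}+3\sum_ih^m_{ii}\,\mathbb E_Xb_i^2\\&+\frac{3\varepsilon D_m}n+\frac K{n\varepsilon^{4c+3}}\sum_{m'}D_{m'}^{-c}+\frac K\varepsilon\,\mathbb E_X\|u\|_n^2,\end{aligned}$$
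*where $K$ depends only on $c_G$, $L_0$ and $c$.*

*Proof.* We work conditionally on the design. The matrix $H_m=(h^m_{ij})$ is positive semidefinite, with norm at most $L_0/n$ and rank at most $D_m$. Put
$$\beta_m=\sum_ih^m_{ii}b_i^2,\qquad\tau_m=\sum_ih^m_{ii}(\xi_i+b_i)^2,\qquad\hat\tau_m=\sum_ih^m_{ii}(\xi_i+b_i+u_i)^2,$$
$$W_m=\xi^\top H_m\xi-\tau_m+\beta_m=2\sum_i\xi_i\Big(\sum_{j<i}h^m_{ij}\xi_j-h^m_{ii}b_i\Big).$$
Then $\tau_m\le KD_m/n$ and $\xi^\top H_m\xi\le KD_m/n+|W_m|$. Also put $B_m=\theta-A_m\theta$ and $z_m=\langle L\xi,B_m\rangle/\|B_m\|$, with $z_m=0$ if $B_m=0$.

For martingale differences $d_i$ and $p\ge2$, the inequalities of Burkholder and Minkowski give $\|\sum d_i\|_{\mathbb L^p}^2\le K_p\sum\|d_i\|_{\mathbb L^p}^2$. Applying this twice to $W_m$ and once to $z_m$, we get
$$\|W_m\|_{\mathbb L^p}\le K\Big(\sum_{i,j}(h^m_{ij})^2\Big)^{1/2}\le K\frac{\sqrt{D_m}}n,\qquad\|z_m^2\|_{\mathbb L^p}\le\frac Kn.\tag{6.5}$$

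Let $\zeta=L(\xi+u)$ and $\mathcal L_m=\|A_mL\hat U-\theta\|^2=\|A_m\zeta-B_m\|^2$. Expanding (3.2) gives
$$\operatorname{crit}(m)-\|\zeta\|^2=\mathcal L_m+2\beta_m+\varepsilon D_m/n+\rho_m,$$
where
$$\rho_m=2\big(\hat\tau_m-\beta_m-\langle\zeta,A_m\zeta\rangle\big)+2\langle\zeta,B_m\rangle.$$
Let $0<\eta\le1$. Any nonnegative quadratic form $\Phi$ satisfies $|\Phi(x+u)-\Phi(x)|\le\eta\Phi(x)+2\Phi(u)/\eta$. Apply this to $H_m$ and to its diagonal. We obtain
$$\big|\hat\tau_m-\beta_m-\langle\zeta,A_m\zeta\rangle\big|\le K\big(\eta D_m/n+|W_m|+\|u\|_n^2/\eta\big).$$
Next,
$$2|\langle\zeta,B_m\rangle|\le\eta\|B_m\|^2+2\big(z_m^2+L_0\|u\|_n^2\big)/\eta,$$
and since $A_m^2\le A_m$,
$$\|B_m\|^2\le2\mathcal L_m+2\langle\zeta,A_m\zeta\rangle\le2\mathcal L_m+K\big(D_m/n+|W_m|+\|u\|_n^2\big).$$
Take $\eta$ to be a small enough multiple of $\varepsilon$. Then $|\rho_m|\le\varepsilon\mathcal L_m/6+\varepsilon D_m/n+R$ for all $m$, where
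$$R=\max_m\Big(K|W_m|+\frac K\varepsilon z_m^2-\frac{\varepsilon D_m}{2n}\Big)_++\frac K\varepsilon\|u\|_n^2.$$
Since $\operatorname{crit}(\hat m)\le\operatorname{crit}(m)$ and $\beta_{\hat m}\ge0$,
$$(1-\varepsilon/6)\mathcal L_{\hat m}\le(1+\varepsilon/6)\mathcal L_m+2\beta_m+2\varepsilon D_m/n+2R.$$

To bound $\mathbb E_XR$, use $(x-\lambda)_+\le x^p/\lambda^{p-1}$ and (6.5) with $p=2c+2$. The $m$th term of the maximum then has expectation at most $K\varepsilon^{-4c-3}D_m^{-c}/n$.

Finally, $\mathcal L_m\le(1+\varepsilon/3)\|A_mL\xi-B_m\|^2+K\|u\|_n^2/\varepsilon$. The $\xi_i$ are centered and orthogonal, so $\mathbb E_X\|A_mL\xi-B_m\|^2$ is the expression in braces in the statement. The lemma follows because $(1+\varepsilon/6)(1+\varepsilon/3)\le(1+\varepsilon)(1-\varepsilon/6)$. □

### 6.5. Proof of Theorem 4.1

Apply Lemma 6.1 with $L_0=1$, and use (6.4). Here $h^m_{ii}=\|A_mLe_i\|_n^2=(\Pi_m)_{ii}/n$, and
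$$\mathbb E\|r-\Pi_mr\|_n^2\le\inf_{t\in S_m}\|r-t\|_f^2.$$
It remains to bound $\mathbb E\sum_i(\Pi_m)_{ii}s_i$, where $s_i=\mathbb E_X(\xi_i^2+3b_i^2)\le K$.

Let $\chi_i=\mathcal V(F_{X_i},\hat q_i)-\sigma^2(X_i)$. The atom of $\pi$ at $-1$ in (2.1) gives $b_i^2\le\chi_i$. By (6.3), $s_i\le\sigma^2(X_i)+3\mathbb E_X\chi_i$. By (6.1) and (3.1),
$$\frac1n\sum_i\mathbb E\chi_i\le\omega_n+Kn^{-1/4}.$$

Let $\Psi$ be the $n\times D_m$ matrix with entries $\psi_j(X_i)/\sqrt n$. The matrix $\Psi\Psi^\top$ has the same range as $\Pi_m$, and the same nonzero eigenvalues as $\Psi^\top\Psi$. So the trace norm of $\Pi_m-\Psi\Psi^\top$ is at most $\sqrt{D_m}\,\|\Psi^\top\Psi-\mathrm{Id}\|_{HS}$. Moreover,
$$\mathbb E\|\Psi^\top\Psi-\mathrm{Id}\|_{HS}^2\le\mathbb Ek_m(X)^2/n\le KD_m^2/n.$$
Since $(\Psi\Psi^\top)_{ii}=k_m(X_i)/n$, we conclude that
$$\begin{aligned}\mathbb E\sum_i(\Pi_m)_{ii}s_i&\le\frac1n\sum_i\mathbb E[k_m(X_i)s_i]+KD_m\sqrt{D_m/n}\\&\le v_m+KD_m\big(\omega_n+n^{-1/4}+\sqrt{D_m/n}\big).\qquad\square\end{aligned}$$

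### 6.6. Proof of Theorem 5.1: upper bounds

Consider any sequence $P_n\in\mathcal P(\alpha,Q)$, with regression functions $r=r_{P_n}$ and conditional laws $F^n_x$. The argument applies equally along subsequences. Put
$$Q_n=\sum_{|j|_\infty>J}a_j^2\langle r,\varphi_j\rangle^2,\qquad V_n=\frac1n\sum_i\mathbb E\frac{\xi_i^2}{f(X_i)^2}.$$
We first show that, for each fixed $\nu>0$,
$$n^\gamma\,\mathbb E\|\tilde r-r\|^2\le\nu^2Q_n+\gamma\kappa V_n\nu^{-1/s}+o(1).\tag{6.6}$$

*Step 1: the design.* Define the operator $\hat{\mathsf G}$ on $\mathbb H$ by $\langle t,\hat{\mathsf G}t\rangle=\|t\|_n^2$, and let $\mathsf G=\mathbb E\hat{\mathsf G}$. Thus $\mathsf Gt$ is the projection of $ft$ on $\mathbb H$. We have $\sum_{j\in\Lambda_n}\varphi_j^2=N$, where $N=|\Lambda_n|\le Kn/(\ln n)^2$.

We use the matrix Bernstein inequality [23]. If the $M_i$ are independent centered symmetric $N\times N$ matrices with $\|M_i\|\le b$ and $\|\sum\mathbb EM_i^2\|\le v$, then
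$$\mathbb P\Big(\Big\|\sum M_i\Big\|\ge x\Big)\le2N\exp\{-x^2/(2v+2bx/3)\}.$$
For $\hat{\mathsf G}-\mathsf G$, both $b$ and $v$ can be taken equal to $KN/n$. So the event $\Omega=\{\|\hat{\mathsf G}-\mathsf G\|\le(\ln n)^{-1/4}\}$ satisfies $\mathbb P(\Omega^c)=o(1/n)$. The loss is at most one, so $\Omega^c$ can be ignored.

For $n$ large, on $\Omega$ we have $\hat{\mathsf G}\ge f_0/2$, and Lemma 6.1 applies with $L_0=2/f_0$ and $c=2$. Since $\sum_mD_m^{-2}\le J^{2d}$, and by (6.4), the last two terms in the lemma contribute $o(n^{-\gamma})$.

*Step 2: the bias.* Let $r_\Lambda$ be the projection of $r$ on $\mathbb H$. For $j\ne0$ we have $\prod_k(1+|j_k|)\le2^da_j^{1/s}$. Therefore
$$\|r-r_\Lambda\|^2\le K\big(n/(\ln n)^{d+1}\big)^{-2s}=o(n^{-\gamma}).$$
On $\Omega$, $\theta-r_\Lambda=L(r-r_\Lambda)$. Hence $\mathbb E\mathbf 1_\Omega\|\theta-r_\Lambda\|^2=o(n^{-\gamma})$ as well.

Put $\mu=\nu n^{-\gamma/2}$. Choose the index $m$ with $T_k=\lceil\mu^{-1/\alpha_k}\rceil$ and $\alpha_k'=\lceil J\alpha_k\rceil/J$, which is available for $n$ large. If $\mu a_j<1$, then $|j_k|/T_k\le|j_k|\mu^{1/\alpha_k}<1$ for all $k$. It follows that $1-\lambda_j\le\mu a_j$ for every $j$, and so
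$$\|r_\Lambda-A_mr_\Lambda\|^2\le\mu^2Q_n.$$
By Riemann sums, $n^{-1}\sum_j\lambda_j^2\sim\gamma\kappa\nu^{-1/s}n^{-\gamma}$. Also $D_m/n=O(n^{-\gamma})$, so $\varepsilon D_m/n=o(n^{-\gamma})$.

*Step 3: the variance.* On $\Omega$, let $g_j=\hat{\mathsf G}^{-1}\varphi_j$. Then $\langle Le_i,\varphi_j\rangle=g_j(X_i)/n$. We claim that
$$\max_{j:\lambda_j>0}\mathbb E\mathbf 1_\Omega\|g_j-\varphi_j/f\|_n^2\to0.\tag{6.7}$$
Fix a trigonometric polynomial $p$. For $n$ large, $p\varphi_j\in\mathbb H$ whenever $\lambda_j>0$. On $\Omega$,
$$\|g_j-p\varphi_j\|_n\le\sqrt{2/f_0}\,\|\varphi_j-\hat{\mathsf G}(p\varphi_j)\|\le K\big(\|1-fp\|+\|p\|_\infty(\ln n)^{-1/4}\big).$$
Moreover, $\mathbb E\|(p-1/f)\varphi_j\|_n^2\le2f_1\|p-1/f\|^2$. Let $n\to\infty$, and then let $p\to1/f$ in $\mathbb L^2$. This proves (6.7).

The $\xi_i$ and $b_i$ are bounded, $\lambda_j=\lambda_{-j}$, and $\varphi_j^2+\varphi_{-j}^2=2$. So (6.7) gives
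$$\mathbb E\mathbf 1_\Omega\sum_i\|A_mLe_i\|^2\xi_i^2\le\frac{V_n+o(1)}n\sum_j\lambda_j^2,\qquad\mathbb E\mathbf 1_\Omega\sum_ih^m_{ii}b_i^2\le\frac{KD_m}n\big(\mathbb E\|b\|_n^2+o(1)\big).$$
By (3.1), $\mathbb E\|b\|_n^2\le\mathbb E|r(X)-\bar r(X)|+Kn^{-1/4}$. This tends to zero because the regression functions of $\mathcal P(\alpha,Q)$ form a relatively compact subset of $\mathbb L^2$. Lemma 6.1 and the triangle inequality now give (6.6).

*Step 4: the constants.* Let $g=f^{-2}$. We use (6.3), (6.1) and (3.1), and then replace $g$ by its cube average $\bar g$. This gives
$$V_n\le\mathbb E\big[\bar g(X)\,\sigma^2(F^n_{I(X)})\big]+o(1).\tag{6.8}$$
In particular $V_n\le\sigma_G^2\int1/f+o(1)$. Since $Q_n\le Q$, the upper bound in (ii) follows from (6.6) and (2.3).

For (i), a diagonal argument reduces the problem to the case $\operatorname{dist}(P_n,P)\to0$. Let $F_x$ refer to the limit $P$. Approximation by step functions shows that
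$$\int h(x)\bar F^n_x(t)\,dx\to\int h(x)\bar F_x(t)\,dx\tag{6.9}$$
for every $t$ and every bounded Borel $h$. Since $r_{P_n}(x)=\int_0^1\bar F^n_x(t)\,dt$, each Fourier coefficient of $r_{P_n}$ converges to that of $r_P$. As $J\to\infty$, it follows that $\limsup Q_n\le Q-|r_P|_\alpha^2$.

In (6.8), bound $\sigma^2(F^n_{I(x)})$ by $\mathcal V(F^n_{I(x)},\bar q_x)$, where $\bar q$ is built from $P$ as in Section 6.3. Linearity, (6.1) and the limit in (6.2) give
$$V_n\le\mathbb E\big[g(X)\mathcal V(F^n_X,q_{F_X})\big]+o(1).$$
Now
$$\mathcal V(F,q)=\int\Big\{(t-q(t))^2\bar F(t)+2\int_t^1(y-q(t))\bar F(y)\,dy\Big\}\pi(dt).$$
By (6.9) and dominated convergence, $\limsup V_n\le\mathbb E[g(X)\sigma^2(X)]=V(P)$. We conclude again by (6.6) and (2.3). □

### 6.7. Proof of Theorem 5.1: lower bounds

It suffices to prove the lower bound in (i) for each fixed $\rho>0$. Indeed, (ii) then follows by taking $F_x\equiv F$, for which $|r_P|_\alpha=0$, and maximizing over $F$.

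We may assume that $Q'=Q-|r_P|_\alpha^2>0$. We may also assume that $\sigma^2(x)$ is bounded away from zero. To see this, replace $F_x$ by $(1-\eta)F_x+\eta F_\circ$ with $\eta$ small. This moves $P$ by at most $\eta$ and does not increase $|r_P|_\alpha$. By concavity, the new variance is at least $(1-\eta)\sigma^2(x)+\eta/4$.

Now fix a new $\eta\in(0,1)$ and write $r=r_P$. Constants may depend on $P$ and $\eta$.

*Step 1: a least favorable direction.* Define the bounded function
$$g(x,y)=\frac1{\sigma^2(x)}\int_{t<y}\big(y-q_{F_x}(t)\big)\,\pi(dt).$$
By Fubini's theorem, $\int g(x,y)F_x(dy)=0$ and $\int y\,g(x,y)F_x(dy)=1$. Moreover,
$$g^*:=\mathbb E[g(X,Y)\mid X,Z,\delta]=\frac{U(q_{F_X},w)-r(X)}{\sigma^2(X)}.$$
For $\delta=1$ this is the definition of $U$. For $\delta=0$ and $Z=z$, average over $Y$ given $Y>z$. The terms with $t\ge z$ vanish, and in the others $Y$ is replaced by $q_{F_X}(z)$.

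For small $|h|$, the measure $(1+hg(x,\cdot))F_x$ is therefore a probability law with mean $r(x)+h$. The corresponding likelihood ratio of $(Z,\delta)$ is $1+hg^*$. By Lemma 3.1, there is $h_0>0$ such that, for $|h|\le h_0$, the Fisher information satisfies
$$\mathbb E\Big[\frac{(g^*)^2}{1+hg^*}\,\Big|\,X=x\Big]\le\frac{1+\eta}{\sigma^2(x)}.\tag{6.10}$$

*Step 2: the prior.* Let $v=\sigma^2/f$ and $V=\int v=V(P)$. A suitable Fejér mean $p$ of $\sqrt v$ is a positive trigonometric polynomial with
$$p^2\le\|v\|_\infty,\qquad\Big|\int p^2-V\Big|+2\|v\|_\infty\int\Big|\frac{p^2}v-1\Big|\le\eta V.\tag{6.11}$$
Define $\nu$ by $(1+2\eta)(1-\gamma)\kappa V\nu^{-2-1/s}=Q'$, and put
$$\mu=\nu n^{-\gamma/2},\qquad\Lambda=\{j:\eta\le\mu a_j<1\},\qquad\tau_j^2=\frac{1-\mu a_j}{n\mu a_j},\qquad h_\vartheta=p\sum_{j\in\Lambda}\vartheta_j\varphi_j.$$
Let the $\vartheta_j/\tau_j$ be i.i.d. with a smooth, symmetric, compactly supported density, of variance at most $1$ and Fisher information at most $1+\eta$. Such a density is obtained by smoothly cutting off the square root of the Gaussian density, squaring and rescaling.

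We have $|\Lambda|\asymp n^{1-\gamma}$ and $\tau_j^2\le K/n$. Hence $\|h_\vartheta\|^2\le Kn^{-\gamma}$ on the smallest box $\Theta$ that supports the prior.

We claim that the event
$$\mathcal E=\{\|h_\vartheta\|_\infty\le h_0/2,\ |r+h_\vartheta|_\alpha^2\le Q\}$$
has prior probability tending to one. By Hoeffding's inequality, $\mathbb P(|h_\vartheta(x)|>h_0/4)\le2e^{-n^\gamma/K}$. The Lipschitz constant of $h_\vartheta$ is bounded by a power of $n$. A union bound over a grid of polynomial size therefore settles the first condition.

For the second condition, multiplication by $p$ shifts frequencies by a bounded amount, and $a$ is uniformly continuous on compact sets. Thus $|p\varphi_j|_\alpha^2=(1+o(1))a_j^2\int p^2$, uniformly over $j\in\Lambda$. Riemann sums give
$$\limsup\mathbb E|h_\vartheta|_\alpha^2\le(1+\eta)(1-\gamma)\kappa V\nu^{-2-1/s}<Q'.$$
As a quadratic form in the bounded independent variables $\vartheta_j/\tau_j$, the quantity $|h_\vartheta|_\alpha^2$ has operator norm at most $K/(n\mu^2)\le K/|\Lambda|$. So it is bounded, and its variance is $O(1/|\Lambda|)$. Finally, for $n$ large the spectrum of $h_\vartheta$ lies in $\{a_j\ge\eta/(2\mu)\}$. By the Cauchy–Schwarz inequality, the cross term in $|r+h_\vartheta|_\alpha^2$ tends to zero. This proves the claim.

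Take a smooth function $\chi$ with $|\chi|\le h_0$, $|\chi'|\le1$, and $\chi(t)=t$ for $|t|\le h_0/2$. Let $P_\vartheta$ have design density $f$ and conditional laws $\big(1+\chi(h_\vartheta(x))g(x,\cdot)\big)F_x$. On $\mathcal E$, its regression function is $r+h_\vartheta$. Since $\operatorname{dist}(P_\vartheta,P)\le K\|h_\vartheta\|$, on $\mathcal E$ we have $P_\vartheta\in\mathcal P_\rho(P)$ for $n$ large.

*Step 3: the Bayes risk.* Given an estimator $\check r$, let $h_{\hat\vartheta}$ be the $\mathbb L^2$ projection of $\check r-r$ on the compact convex set $\{h_\vartheta:\vartheta\in\Theta\}$. The projection does not increase the distance to $h_\vartheta$, and after it the loss is at most $Kn^{-\gamma}$.

For a function $u$, let $\mathsf M(u)=(\int u\varphi_j\varphi_k)_{j,k\in\Lambda}$. Put $B=\mathsf M(p^2)$ and $e=\hat\vartheta-\vartheta$. Then, uniformly in $\check r$,
$$\mathcal R_n(\check r,\mathcal P_\rho(P))\ge\mathbb E[e^\top Be]-o(n^{-\gamma}),$$
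where the expectation is over both the prior and the data.

Let $S$ be the gradient in $\vartheta$ of the logarithm of the joint density. Integration by parts gives $\mathbb E[eS^\top]=\mathrm{Id}$. By (6.10), $\mathbb E[SS^\top]\le(1+\eta)M$, where
$$M=n\mathsf M(p^2/v)+\operatorname{diag}(\tau_j^{-2})=A^{-1}+n\mathsf M(p^2/v-1),\qquad A=\operatorname{diag}\Big(\frac{1-\mu a_j}n\Big).$$
Expand the nonnegative quantity $\mathbb E\,|B^{1/2}(e-AS/(1+\eta))|^2$. This gives
$$(1+\eta)\,\mathbb E[e^\top Be]\ge2\operatorname{tr}(BA)-\operatorname{tr}(BAMA)=\operatorname{tr}(BA)-n\operatorname{tr}\big(BA\,\mathsf M(p^2/v-1)A\big).$$
Pairing $j$ with $-j$ shows that $\operatorname{tr}(BA)=(\int p^2)\operatorname{tr}A$. Also $\mathsf M(u)\le\mathsf M(|u|)$, $\|B\|\le\|v\|_\infty$, $\varphi_j^2\le2$ and $nA\le\mathrm{Id}$. So the subtracted term is at most $2\|v\|_\infty(\int|p^2/v-1|)\operatorname{tr}A$. By (6.11) and Riemann sums,
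$$\liminf_{n\to\infty} n^\gamma\inf_{\check r}\mathcal R_n(\check r,\mathcal P_\rho(P))\ge\frac{1-\eta}{1+\eta}\,V\nu^{-1/s}\int_{\{a\ge\eta\}}(1-a)_+ .$$
As $\eta\to0$, the right side tends to $\kappa V\{Q'/((1-\gamma)\kappa V)\}^{1-\gamma}=\Gamma(Q',V)$. □

### 6.8. Proof of Proposition 4.1

Use Step 1 of Section 6.7 with $F_x\equiv F$ and with $\eta'=\eta/3$ in place of $\eta$. Take $h_0$ small enough that $h_0\|g\|_\infty\le\eta'$. On each cell $I$ of the histogram, let the conditional law be $(1+h_Ig)F$. The $h_I$ are i.i.d. with a smooth density supported in $[-h_0,h_0]$, of Fisher information $J_0<\infty$. For all these laws, $r_P\in S_m$ and $v_m\le(1+\eta')\sigma^2(F)D_m$.

Let $N_I$ be the number of design points in $I$. Conditionally on the design, apply the scalar van Trees inequality [11] to each $\check r(X_i)$. It bounds the Bayes quadratic risk from below by the inverse of the sum of the prior information and the mean sample information. By (6.10), the Bayes risk in the norm $\|\cdot\|_n$ is at least
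$$\frac1n\sum_I\mathbb E\frac{N_I}{(1+\eta')N_I/\sigma^2(F)+J_0}=(1+o(1))\frac{\sigma^2(F)D_m}{(1+\eta')n}.$$
The equality holds because $N_I$ is binomial with mean at least $nf_0/D_m\to\infty$. Since $(1+\eta')^{-2}>1-\eta$, the result follows. □

### 6.9. Proof of Corollary 5.1

We always have $\sigma_G^2\ge\sigma^2(F_\circ)=1/4$, so we must decide when equality holds. The condition in the corollary is equivalent to
$$D(y):=(1-y)^2\big(w(y-)-1\big)-y(1-y)\le0\quad\text{for all }y\in[0,1].$$
Suppose that it holds. Take $q(-1)=1/2$ and $q=1$ on $[0,1)$. Then, for every $F$,
$$\sigma^2(F)\le\mathcal V(F,q)=\tfrac14+\mathbb E_FD(Y)\le\tfrac14.$$

Conversely, suppose that $D(y)>0$ for some $y$, which must lie in $(0,1)$. Let $F_\eta$ be the mixture of $F_\circ$, with weight $1-\eta$, and of the point mass at $y$, with weight $\eta$. Its variance is $1/4-\eta y(1-y)+O(\eta^2)$. The integrand in (2.2) equals $\eta(1-y)^2+O(\eta^2)$ for $0\le t<y$, and it vanishes for $t\ge y$. Hence
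$$\sigma^2(F_\eta)=\tfrac14+\eta D(y)+O(\eta^2)>\tfrac14$$
for $\eta$ small. □
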